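\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Limits of structured binary embeddings under adaptive queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Choromanski's $\Psi$-regular hashing maps $\R^n$ to $k$ bits using random signs and a matrix built from a pool of $t$ Gaussians, where $n\le t\le kn$. Its guarantees concern vectors fixed in advance. We study how far they extend to vectors chosen after seeing earlier hashes. Fix the accuracy, let $k$ be at most a small constant times $n$, and suppose that the pool is hidden and the signs are public. For every $0$-regular matrix, the hashes of $O(t/n)$ random vectors suffice to find two almost antipodal vectors with almost equal hashes. Conversely, if $k,n,t$ are powers of two and $t\ge Cn\log(2k)$, an explicit $0$-regular matrix withstands $\Omega(t/n)$ adaptive queries. In this range each query therefore costs $\Theta(n)$ Gaussians. If the signs are hidden too, the Toeplitz and circulant mechanisms without Hadamard preprocessing still fall to $O(1)$ queries, and every $0$-regular mechanism falls to $O((t/k)\log^2n)$ queries by a computationally unbounded adversary. With hidden signs the preprocessing provably helps: for $k=\Theta(n^{1/4})$, every $0$-regular mechanism that uses it withstands $\Omega(n^{1/4})$ queries.
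\end{abstract}

\section{Hashing mechanism}

We first recall the mechanism of \cite{C}. Let $k\le n\le t\le kn$ and let $g\sim\cN(0,I_t)$ be the \emph{pool}. A $k\times n$ matrix $\cP$ is \emph{$\Psi$-regular} if
$$\cP_{ij}=m_i^{-1/2}\sum_{l\in S_{i,j}}g_l,$$
where the sets $S_{i,j}\subseteq[t]$ satisfy two conditions:
\begin{itemize}
\item the sets in row $i$ are pairwise disjoint and have a common size $m_i\ge1$;
\item every $l$ belongs to at most $\Psi+1$ sets in any one column.
\end{itemize}
The factors $m_i^{-1/2}$ do not change the hash. We read the column condition of \cite{C} so that Toeplitz and circulant matrices are $0$-regular, as intended there. The later paper \cite{CCB} defines $\Psi$ differently, but the two definitions agree at $\Psi=0$. The \emph{unstructured} matrix, with independent entries, is $0$-regular with $t=kn$.

Let $\mathcal D,\mathcal R$ be diagonal matrices of independent uniform signs, and let $\mathcal H$ be a normalized Hadamard matrix. The hash is $h(x)=\sign(Ax)$, with $\sign(0)=1$, where
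$$A=\cP\mathcal D\quad\text{(\emph{short} model)},\qquad A=\cP\mathcal D\mathcal H\mathcal R\quad\text{(\emph{extended} model)}.$$
Each row $A_i$ has law $\cN(0,I_n)$. If $\theta_{p,r}$ is the angle between $p$ and $r$, then $\theta_{p,r}/\pi$ is estimated by
$$\tilde\theta_{p,r}=\frac1{2k}\|h(p)-h(r)\|_1 .$$

Hashes can be compared only if they come from the same matrix. The matrix is thus reused, and later inputs may depend on earlier hashes. We model this by an \emph{adversary} who knows the sets $S_{i,j}$ and $\mathcal H$, but not $g$. It makes $q$ adaptive queries $x$, receives $h(x)$ for each, and outputs two nonzero vectors $p,r$. The signs are \emph{public} if it knows $\mathcal D$ and $\mathcal R$, and \emph{hidden} otherwise.

\begin{definition}
Let $0<\epsilon<1/3$. A model \emph{$\epsilon$-withstands} $q$ queries if every adversary making $q$ queries has
$$\PP\big(|\tilde\theta_{p,r}-\theta_{p,r}/\pi|>\epsilon\big)\le\epsilon .$$
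An adversary \emph{$\epsilon$-breaks} the model if
$$\PP\big(\theta_{p,r}/\pi\ge1-\epsilon\ \text{ and }\ \tilde\theta_{p,r}\le\epsilon\big)\ge1-\epsilon .$$
\end{definition}

Throughout, $c,C>0$ depend only on $\epsilon$, while $c_0,C_0>0$ are absolute constants that may change from line to line. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

\section{Theoretical results}

\subsection{Introduction}

The thesis of \cite{C} is that structure saves time and memory at no loss of quality. For data fixed in advance, later work supports it with sharper guarantees for circulant and related maps \cite{CCB,Y,O,DS,DMS,KN}. The closest negative result we know is that of Freksen and Larsen \cite{FL}, who showed that linear Toeplitz maps can need $\log^2N$ rows, in place of $\log N$, to embed $N$ points. We show that for adaptive data the loss can be a factor of order $k$, and that with public signs it is governed by the size of the pool.

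Adaptive attacks on linear sketches go back to Hardt and Woodruff \cite{HW}. An adversary who sees norm estimates can defeat the standard Johnson--Lindenstrauss estimator with $O(k)$ queries \cite{CN}, and there are attacks of size $\tilde O(k^2)$ on arbitrary sketching matrices \cite{ACS,CS}. Kapralov, Makarov and Sohler \cite{KMS} attack locality-sensitive hashing in Hamming space. These adversaries receive less feedback than ours, and the bounds do not depend on how much randomness the matrix reuses. In the other direction, an unstructured Gaussian sketch survives $\Omega(k)$ queries even if its whole output is revealed \cite[Section 5.1.1]{WZ}. Together with \cite{PV}, that argument gives the case $t=kn$ of Theorem~\ref{robust}. To our knowledge, the dependence on $t$ has not been determined before.

All our attacks end with the following step. It needs only a weak correlation with each row of $A$.

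\begin{lemma}\label{amplify}
For every $\epsilon$ there is $\eta\in(0,1)$ with the following property. Suppose that an adversary computes a $k\times n$ matrix $\hat A$ such that, for some number $\tau>0$,
$$\E\|\hat A\|_F^2\le\eta\tau^2,\qquad \frac1k\sum_{i=1}^k\PP\big(\ip{\hat A_i}{A_i}<\tau\big)\le\eta .$$
Then it can $\epsilon$-break the model with no further queries.
\end{lemma}

\begin{proof}
Draw $\gamma\sim\cN(0,I_k)$, put $x=\eta^{-1/4}\tau^{-1}\hat A^{\top}\gamma$, and output $p=x+e_1$ and $r=x-e_1$. We have $\E|x|^2\le\eta^{1/2}$, and $\theta_{p,r}\ge\pi-2\arcsin|x|$ whenever $|x|<1$.

The $i$th bits of the two hashes differ only if $|\ip{A_i}{x}|\le|A_{i1}|$. Given $A$ and $\hat A$, the variable $\ip{A_i}{x}$ is a centered Gaussian. Its standard deviation is at least $\eta^{-1/4}$ if $\ip{\hat A_i}{A_i}\ge\tau$. Hence $\E\tilde\theta_{p,r}\le\eta+\eta^{1/4}\E|A_{11}|\le2\eta^{1/4}$. For small $\eta$ the claim follows from Markov's inequality. \qed
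\end{proof}

\subsection{Block convolution matrices}

Our positive example interpolates between a single convolution and the unstructured matrix.

\begin{definition}\label{block}
Let $k,n,t$ be powers of two, and put $B=t/n$ and $w=kn/t=2^m$. Index the rows by $(b,\alpha)\in[B]\times\mathbb F_2^m$ and the columns by $(b',\beta)\in[n/w]\times\mathbb F_2^m$. The \emph{block convolution matrix} is
$$\cP_{(b,\alpha),(b',\beta)}=g_{b,b',\alpha+\beta}.$$
\end{definition}

This matrix uses exactly $t$ Gaussians and is $0$-regular. For any two rows, the pairs of columns in which they share a variable are disjoint, so its $\cP$-chromatic number in the sense of \cite{C} is at most $1$. By formula (\ref{walsh}) below, it can be applied in time $O(t+n\log(2w))$ once the pool is stored in the Walsh basis.

\subsection{Query bounds for structured hashing with the \textit{sign} function}

We begin with public signs. Here the short and extended models are equivalent, since the adversary can undo the preprocessing.

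\begin{theorem}\label{attack}
Let $k\le cn$. Every $\Psi$-regular model with public signs can be $\epsilon$-broken with $\lceil C(\Psi+1)t/n\rceil$ queries. The queries are independent standard Gaussian vectors, and the adversary runs in polynomial time.
\end{theorem}

For $\Psi=0$ this adversary reads $O(kt/n)$ bits. When $k\ll n$, that is much less than one bit per variable of the pool.

\begin{theorem}\label{robust}
Let $k,n,t$ be powers of two. The block convolution model with public signs $\epsilon$-withstands $q$ queries whenever
$$t\ge Cn\big(q+\log(2kn/t)\big).$$
For $t=kn$, the unstructured case, $k$ and $n$ need not be powers of two.
\end{theorem}

These two theorems give our main result.

\begin{corollary}\label{main}
Let $k,n,t$ be powers of two with $k\le cn$ and $Cn\log(2k)\le t\le kn$. The largest number of queries that some $0$-regular model with public signs and pool size $t$ can $\epsilon$-withstand is $\Theta(t/n)$, with constants depending only on $\epsilon$.
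\end{corollary}

The same pool would fill an unstructured matrix with $t/n$ rows, which also withstands $\Theta(t/n)$ queries. In this setting, reusing the variables lengthens the hash but gains at most a constant factor in robustness.

We turn to hidden signs. They do not protect the short Toeplitz model.

\begin{theorem}\label{toeplitz}
Let $k\le cn$. The short model with a Toeplitz or circulant matrix and hidden signs can be $\epsilon$-broken with $C$ fixed queries and $Ck\log(2k)$ arithmetic operations.
\end{theorem}

For other models, hiding the signs gains at most a factor of order $(n/k)\log^2n$ over the bound of Theorem~\ref{attack}.

\begin{theorem}\label{hidden}
Let $k\le cn$. Every short or extended $\Psi$-regular model with hidden signs can be $\epsilon$-broken with $\lceil C(\Psi+1)(t/k)\log^2n\rceil$ queries by a computationally unbounded adversary.
\end{theorem}

\begin{theorem}\label{extended}
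Every extended $0$-regular model with hidden signs $\epsilon$-withstands $q$ queries whenever $q+2\le c\min\{k,\sqrt n/k\}$.
\end{theorem}

It is observed in \cite{C} that concentration for a fixed pair does not need the Hadamard step. Theorems~\ref{toeplitz} and \ref{extended} separate the two pipelines. With hidden signs and $k=\Theta(n^{1/4})$, short Toeplitz hashing falls to $O(1)$ queries, whereas extended Toeplitz hashing withstands $\Omega(n^{1/4})$. This also shows that Theorem~\ref{attack} needs public signs.

We do not determine the threshold for extended Toeplitz hashing with hidden signs and $k\gg n^{1/4}$. There our bounds leave a gap between $\sqrt n/k$ and $(n/k)\log^2n$. The proofs of the theorems are in the Appendix.

\section{Appendix}

Put $\lambda=\Psi+1$; we may assume $\lambda\le k$. Write the $j$th column of $\cP$ as $V_jg$, where $V_j$ is a deterministic $k\times t$ matrix, and put $V_x=\sum_jx_jV_j$. Thus $\cP x=V_xg$. By the row condition, the map sending $x$ to the $i$th row of $V_x$ is a linear isometry. By the column condition and Cauchy--Schwarz, $\|V_j\|^2\le\lambda$. Therefore
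\begin{equation}\label{gamma}
\Gamma:=\frac1n\sum_{j=1}^nV_jV_j^{\top}\quad\text{satisfies}\quad 0\preceq\Gamma\preceq\lambda I,\qquad\Gamma_{ii}=1 .
\end{equation}

\subsection{Proof of Theorem \ref{attack}}

The preprocessing is a known orthogonal map, so we may take $A=\cP$. Let $\mathcal L$ be the linear space of all matrices obtained from the pattern $(S_{i,j})$ as $g$ ranges over $\R^t$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$ in the Frobenius inner product. Its rank is at most $t$.

For $x\sim\cN(0,I_n)$ put $Z=h(x)x^{\top}$. From $q$ independent queries the adversary forms
$$\hat A=\sqrt{\frac{\pi n}2}\cdot\frac1q\sum_{a=1}^q\Pi Z_a .$$
Correlating and then projecting is the estimator of \cite{PVY}. The difficulty here is that all $k$ bits of $h(x)$ come from the same $x$ and the same pool.

\begin{lemma}\label{noise}
$\E\|\Pi Z\|_F^2\le C_0\lambda t$.
\end{lemma}

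\begin{proof}
Let $(E_l)$ be an orthonormal basis of $\mathcal L$, and put
$$Q_x=\sum_lE_lxx^{\top}E_l^{\top},\qquad \Omega_x=\E[h(x)h(x)^{\top}\mid x].$$
Then $\E\|\Pi Z\|_F^2=\E\ip{\Omega_x}{Q_x}$. Since $Q_x\succeq0$, this is at most
\begin{equation}\label{split}
\|\E\Omega_x\|\,\tr\E Q_x+\big(\E\|\Omega_x-\E\Omega_x\|_F^2\big)^{1/2}\big(\E\|Q_x-\E Q_x\|_F^2\big)^{1/2}.
\end{equation}
We have $\tr\E Q_x=\dim\mathcal L\le t$. The $(i,i')$ entry of $Q_x$ is $x^{\top}\Pi_{ii'}x$, where $\Pi_{ii'}$ is the corresponding $n\times n$ block of $\Pi$. Its variance is at most $2\|\Pi_{ii'}\|_F^2$. Summing gives $\E\|Q_x-\E Q_x\|_F^2\le2t$.

Let $\vartheta_{ii'}(x)$ be the angle between rows $i$ and $i'$ of $V_x$, and let $\Gamma_x=V_xV_x^{\top}/|x|^2$. Then
$$(\Gamma_x)_{ii'}=\cos\vartheta_{ii'},\qquad(\Omega_x)_{ii'}=1-\tfrac2\pi\vartheta_{ii'}=\tfrac2\pi\arcsin(\Gamma_x)_{ii'} .$$
Both rows are isometric images of $x$, so $\vartheta_{ii'}$ is a $2$-Lipschitz function of $x/|x|$ in the geodesic metric. By the Poincar\'e inequality on the sphere, every entry of $\Gamma_x$ and of $\Omega_x$ has variance at most $C_0/n$. The second term of (\ref{split}) is thus at most $C_0k\sqrt{t/n}\le C_0t$.

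Finally, $\E\Gamma_x=\Gamma$ and $|\arcsin\rho-\rho|\le\rho^2$ on $[-1,1]$. The norm of a symmetric matrix is at most its largest absolute row sum, so (\ref{gamma}) gives
$$\|\E\Omega_x\|\le\|\Gamma\|+\max_i\sum_{i'}\E(\Gamma_x)_{ii'}^2\le\lambda+\max_i(\Gamma^2)_{ii}+\frac{C_0k}n\le2\lambda+C_0 .$$
This bounds the first term of (\ref{split}). \qed
\end{proof}

Let $M$ have rows $\sqrt n\,\cP_i/|\cP_i|$. Then $\sqrt{\pi n/2}\,\E[Z\mid g]=M$. Given $g$, the $Z_a$ are independent, so Lemma~\ref{noise} yields
\begin{equation}\label{size}
\E\|\hat A\|_F^2\le kn+C_0\lambda nt/q .
\end{equation}

Next put $F_i=\Pi(e_i\cP_i^{\top})$, viewing $\cP_i$ as a column vector. Then
$$\ip{\hat A_i}{\cP_i}=\sqrt{\frac{\pi n}{2}}\cdot\frac1q\sum_a\ip{Z_a}{F_i}.$$
Since $\cP\in\mathcal L$, the mean of this variable given $g$ is $|\cP_i|^2+\ip{M-\cP}{F_i}$. Since $\ip Z{F_i}^2\le k|F_ix|^2$, its variance given $g$ is at most $\pi nk\|F_i\|_F^2/(2q)$. Each $\cP_i$ is standard Gaussian, and hence
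$$\sum_i\E\|F_i\|_F^2=\sum_{i,j}\|\Pi(e_ie_j^{\top})\|_F^2\le t,\qquad \E\|M-\cP\|_F^2\le\sum_i\frac{\E(|\cP_i|^2-n)^2}{n}=2k .$$
By Cauchy--Schwarz,
\begin{equation}\label{signal}
\frac1k\sum_i\E\big|\ip{\hat A_i}{\cP_i}-n\big|\le\sqrt{2n}+\sqrt{2t}+\sqrt{\pi nt/(2q)} .
\end{equation}
Recall that $n\le t\le kn\le cn^2$ and $q\ge C\lambda t/n$. For small $c$ and large $C$, the right sides of (\ref{size}) and (\ref{signal}) are arbitrarily small multiples of $n^2$ and $n$, respectively. By Markov's inequality, Lemma~\ref{amplify} applies with $\tau=n/2$. \qed

\subsection{Proof of Theorem \ref{robust}}

Again take $A=\cP$. For $\omega\in\mathbb F_2^m$ put $\chi_\omega(\alpha)=(-1)^{\omega\cdot\alpha}$, and define
$$\hat x_\omega(b')=w^{-1/2}\sum_\beta\chi_\omega(\beta)x_{b',\beta},\qquad \hat g_\omega(b,b')=w^{-1/2}\sum_\alpha\chi_\omega(\alpha)g_{b,b',\alpha}.$$
Both transforms are orthogonal. The $\hat g_\omega$ are therefore independent standard Gaussian $B\times(n/w)$ matrices, and
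\begin{equation}\label{walsh}
(\cP x)_{b,\alpha}=\sum_\omega\chi_\omega(\alpha)(\hat g_\omega\hat x_\omega)_b .
\end{equation}

We apply the rotation argument of \cite{WZ} at each frequency. Fix the adversary's coins, treat $p$ and $r$ as two more queries, and put $d=q+2$. For large $C$ we have $d\le B\le n/w$. At the $a$th query $x$, choose for each $\omega$ a unit vector $f_{\omega,a}$, orthogonal to the earlier ones, such that $\hat x_\omega\in\operatorname{span}(f_{\omega,1},\dots,f_{\omega,a})$. Reveal all the vectors $\hat g_\omega f_{\omega,a}$. Together with the past, they determine $h(x)$. Given the past, they are independent and standard Gaussian. So
$$G_\omega=(\hat g_\omega f_{\omega,1},\dots,\hat g_\omega f_{\omega,d})$$
are independent standard Gaussian $B\times d$ matrices.

Let $\mathcal E$ be the space of all $x$ with $\hat x_\omega\in\operatorname{span}(f_{\omega,1},\dots,f_{\omega,d})$ for every $\omega$. It contains $p$ and $r$. A unit vector $x\in\mathcal E$ has a unit coordinate vector $u=(u_\omega)\in(\R^d)^w$, and the entries of $\cP x$ are those of the vectors
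$$T_\alpha(u)=\sum_\omega\chi_\omega(\alpha)G_\omega u_\omega\in\R^B,\qquad\alpha\in\mathbb F_2^m .$$
Let $\mu_u$ be the empirical law of these $k$ entries. With $W_1$ and $W_2$ denoting Wasserstein distances, put
$$\Lambda=\max_{|u|=1}W_1\big(\mu_u,\cN(0,1)\big).$$

\begin{lemma}\label{uniform}
For every $\eta\in(0,1)$ there is $C_\eta$ such that $B\ge C_\eta(d+\log(2w))$ implies $\E\Lambda\le C_0\eta$.
\end{lemma}

\begin{proof}
We expose the frequencies of a maximizer in decreasing order of weight. The bias caused by selecting them is charged to their entropy, an idea familiar from \cite{RZ}.

\emph{Step 1: discretization.} Let $u$ be a measurable maximizer. Order the frequencies $\omega_1,\dots,\omega_w$ so that $a_j=|u_{\omega_j}|$ is nonincreasing. Fix an $\eta$-net $\mathcal U$ of the unit sphere of $\R^d$, of size at most $(3/\eta)^d$. Choose $U_j\in\mathcal U$ with $|u_{\omega_j}-a_jU_j|\le\eta a_j$.

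The set of nonnegative nonincreasing unit vectors in $\R^w$ contains a $6\eta$-net $\mathcal A$ with $\log|\mathcal A|=O_\eta(\log(2w))$. To see this we use Birg\'e's partition \cite{B}. Cut $[w]$ at the powers of $1+\eta^2$, and replace each $a_j$ by the minimum $a'_j$ over its interval. A level set $\{j:a_j^2>s\}=[N]$ can lose only indices from the interval containing $N+1$, so it loses at most $\eta^2(N+1)\le2\eta^2N$ of them. Integrating over $s$ gives
$$|a-a'|^2\le\sum_j(a_j^2-a_j'^2)\le2\eta^2 .$$
The vectors $a'$ lie in the unit ball of a space of dimension $O(\eta^{-2}\log(2w))$. An $\eta$-net of that ball gives a cover of our set by balls of radius $3\eta$. Pick a point of the set from each ball that meets it.

Choose $\bar a\in\mathcal A$ within $6\eta$ of $a$, and define $\bar u_{\omega_j}=\bar a_jU_j$. Then $|u-\bar u|\le7\eta$. Parseval's identity and the standard bound $\E\max_\omega\|G_\omega\|\le\sqrt B+\sqrt d+\sqrt{2\log w}$ give
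\begin{equation}\label{net}
\E W_1(\mu_u,\mu_{\bar u})\le7\eta B^{-1/2}\,\E\max_\omega\|G_\omega\|\le21\eta .
\end{equation}

\emph{Step 2: entropy.} Condition on a value of $\bar a$, and let $\varrho>0$ be its probability. Put $\ell_j=(\omega_j,U_j)$ and $Y_j=G_{\omega_j}U_j$. Each label $\ell_j$ lies in a set of size $J=w|\mathcal U|$.

For any deterministic labels with distinct frequencies, the corresponding vectors $G_\omega U$ are independent and standard Gaussian before conditioning. Hence the conditional law of $(\ell_j,Y_j)_{j\le N}$ has density at most $J^N/\varrho$ with respect to independent uniform labels and standard Gaussian vectors.

Let $\mathcal F_j$ be generated by $\ell_1,Y_1,\dots,\ell_{j-1},Y_{j-1},\ell_j$. Let $\kappa_j$ be the expected relative entropy of the law of $Y_j$ given $\mathcal F_j$ with respect to $\cN(0,I_B)$. By the chain rule, for every $N\in[w]$,
$$\sum_{j\le N}\kappa_j\le\log(J^N/\varrho)\le N\log(J/\varrho).$$
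The weights $\bar a_j^2$ are nonincreasing and sum to $1$. With $\bar a_{w+1}=0$, summation by parts gives
\begin{equation}\label{abel}
\sum_j\bar a_j^2\kappa_j=\sum_N(\bar a_N^2-\bar a_{N+1}^2)\sum_{j\le N}\kappa_j\le\log(J/\varrho).
\end{equation}

\emph{Step 3: coupling.} Talagrand's inequality \cite{T} states that $W_2(\nu,\cN(0,I_B))^2$ is at most twice the relative entropy of $\nu$ with respect to $\cN(0,I_B)$. For absolutely continuous $\nu$ the optimal coupling is unique and is given by a map. Apply this map to $Y_j$, conditionally on $\mathcal F_j$. We obtain $Y'_j$, determined by $\mathcal F_j$ and $Y_j$, which is standard Gaussian given $\mathcal F_j$ and satisfies $\E|Y_j-Y'_j|^2\le2\kappa_j$. Put
$$T'_\alpha=\sum_j\bar a_j\chi_{\omega_j}(\alpha)Y'_j .$$

Fix $\alpha$. The sign $\chi_{\omega_j}(\alpha)$ is $\mathcal F_j$-measurable, so the vectors $\chi_{\omega_j}(\alpha)Y'_j$ are independent and standard Gaussian. Thus $T'_\alpha\sim\cN(0,I_B)$. The empirical law of its entries has expected $W_1$-distance at most
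$$B^{-1/2}\int_\R\sqrt{\Phi(1-\Phi)}\le C_0B^{-1/2}$$
from $\cN(0,1)$, where $\Phi$ is the normal distribution function. By convexity the same holds for the empirical law of all entries of all the $T'_\alpha$.

The $\omega_j$ are distinct, so Parseval's identity gives
$$\frac1k\sum_\alpha|T_\alpha(\bar u)-T'_\alpha|^2=\frac1B\sum_j\bar a_j^2|Y_j-Y'_j|^2 .$$
Now use (\ref{abel}) and average over $\bar a$. The average of $\log(1/\varrho)$ is the entropy of $\bar a$, which is at most $\log|\mathcal A|$. With (\ref{net}) we obtain
$$\E\Lambda\le21\eta+\frac{C_0}{\sqrt B}+\sqrt{\frac{2\log(J|\mathcal A|)}B}.$$
Since $\log(J|\mathcal A|)=O_\eta(d+\log(2w))$, the lemma follows. \qed
\end{proof}

It remains to pass from single vectors to pairs. There is $\delta=\delta(\epsilon)>0$ with the following property. If the projections of a law $\mu$ on $\R^2$ onto all unit directions are within $\delta$ of $\cN(0,1)$ in $W_1$, then for all unit $p,r\in\R^2$,
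$$\big|\mu\{z:\sign\ip zp\ne\sign\ip zr\}-\theta_{p,r}/\pi\big|\le\epsilon .$$
Otherwise take counterexamples $(\mu_s,p_s,r_s)$ with $\delta\to0$, $p_s\to p$ and $r_s\to r$. By the Cram\'er--Wold theorem, $\mu_s$ converges weakly to $\cN(0,I_2)$. The pair $(\ip z{p_s},\ip z{r_s})$ then converges in law to a pair of standard Gaussians with correlation $\ip pr$. This limit puts no mass on the axes, so the probability of different signs tends to $\theta_{p,r}/\pi$, a contradiction.

Apply this to the empirical law of the rows of $\cP$, projected onto a plane in $\mathcal E$ that contains the adversary's pair. The error is at most $\epsilon$ whenever $\Lambda\le\delta$. By Lemma~\ref{uniform} and Markov's inequality, this has probability at least $1-\epsilon$ once $B\ge C(q+\log(2w))$. When $w=1$, no divisibility assumption was used. \qed

\subsection{Proof of Theorem \ref{toeplitz}}

Write $\cP_{ij}=g_{j-i}$, with indices modulo $n$ in the circulant case. Let $K$ be a large constant and assume $n\ge3Kk$. For $b\in[K]$, take the window of $2k-1$ columns centered at $(3b-1)k$. Different windows involve disjoint sets of Gaussians and signs, so they are independent. We make two queries in each.

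Consider one window, and shift indices so that its center is $0$. Its entries are $A_{i,m}=\sigma_mg_{m-i}$ for $|m|<k$, where the $\sigma_m$ are the signs of $\mathcal D$. Query $e_0$ and the indicator vector of the window. Almost surely the answers are
$$s_i=\sigma_0\sign(g_{-i}),\qquad v_i=\sign(Y_i),$$
where $Y_i=\sum_mz_mg_{m-i}$ and $z_m=\sigma_m/\sqrt{2k-1}$. Put $s_i=0$ for $i\notin[k]$ and $z_m=0$ for $|m|\ge k$. The estimate on this window is
$$\xi_m=\sum_{i\in[k]}s_{i-m}v_i,\qquad\hat A_{i,m}=s_{i-m}\xi_m .$$

\begin{lemma}\label{window}
Let $X_i=\sum_m\hat A_{i,m}A_{i,m}$. Then $\E X_i\ge c_0k^{3/2}$, $\E\xi_m^2\le C_0k$ and $\E X_i^2\le C_0k^3$.
\end{lemma}

\begin{proof}
The case $k=1$ is immediate, so let $k\ge2$. The unknown sign $\sigma_0$ cancels, and
$$X_i=\sum_{m:\,i-m\in[k]}\ \sum_{i'\in[k]:\,i'-m\in[k]}|g_{m-i}|\,\sign(z_mg_{m-i'})\,\sign(Y_{i'}).$$
There are at least $k^2/2$ terms. Put $Y^-=Y_{i'}-z_mg_{m-i'}$. Averaging over the sign of $g_{m-i'}$ shows that a term has mean
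$$\E\big[\,|g_{m-i}|\,\mathbf 1\{|Y^-|<|z_mg_{m-i'}|\}\big].$$
Condition on $\mathcal D$, $g_{m-i}$ and $g_{m-i'}$, and restrict to the event that both Gaussians have modulus in $[1,2]$. Then $Y^-$ is Gaussian, with mean in $[-2,2]$ and variance in $[1/3,1]$. Each term therefore has mean at least $c_0/\sqrt k$. This proves the first bound.

For the second we use a standard consequence of the Hermite expansion (cf.\ \cite{A}). If $U,U'$ are jointly Gaussian standard vectors and $f$ is even with $|f|\le1$, then
$$|\operatorname{Cov}(f(U),f(U'))|\le\|\E UU'^{\top}\|^2 .$$
Indeed, the component of degree $j$ contributes at most $\|\E UU'^{\top}\|^j$ times its variance, and degree one is absent.

Fix $\mathcal D$. We apply this to the pairs $(g_{m-i},Y_i)$, with $f$ the product of the two signs. Each pair has correlation $z_m$, and $|z_m|\le3^{-1/2}$, so standardizing it costs only a constant factor. The mean of $f$ is $\frac2\pi\arcsin z_m=O(k^{-1/2})$. For $i\ne i'$ the cross-covariances are $O(k^{-1/2})$, except for $\rho=\sum_jz_jz_{j+i'-i}$. Over $\mathcal D$ we have $\E\rho^2\le1/(2k-1)$. Each off-diagonal term of $\E\xi_m^2$ is thus $O(1/k)$, and $\E\xi_m^2\le C_0k$.

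Finally, $X_i^2\le SS'$, where $S=\sum_m\hat A_{i,m}^2$ and $S'=\sum_{l=1}^kg_{-l}^2$. Here $\E S\le C_0k^2$ and $S\le k^3$ always. Also $\E[S'\mathbf 1\{S'>2k\}]\le2\E(S'-k)^2/k=4$. Hence $\E X_i^2\le2k\,\E S+4k^3\le C_0k^3$. \qed
\end{proof}

Combine the $K$ windows, and set $\hat A=0$ elsewhere. Then $\E\|\hat A\|_F^2\le C_0Kk^3$. By independence, $\ip{\hat A_i}{A_i}$ has mean at least $c_0Kk^{3/2}$ and variance at most $C_0Kk^3$. Take $\tau=c_0Kk^{3/2}/2$. By Chebyshev's inequality, both hypotheses of Lemma~\ref{amplify} hold with $\eta=O(1/K)$. In each window, $\xi$ and $\hat A^{\top}\gamma$ require two convolutions of length $O(k)$, which gives the operation count. \qed

\subsection{Proof of Theorem \ref{hidden}}

The adversary makes $q$ independent standard Gaussian queries. It then draws $\hat A$ from the conditional law of $A$ given the queries and answers. In particular, $\hat A$ has the same law as $A$. We show by a counting argument, in the manner of Occam's razor, that most of their rows are close.

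Call a matrix \emph{good} if its squared row norms lie in $[n/2,2n]$ and its squared operator norm is at most $6\lambda n\log n$. A $k\times n$ matrix $\cP$ that is linear in independent standard Gaussians satisfies \cite[Theorem 4.1.1]{Tr}
$$\PP(\|\cP\|\ge s)\le(k+n)e^{-s^2/(2v)},\qquad v=\max\{\|\E\cP\cP^{\top}\|,\|\E\cP^{\top}\cP\|\}.$$
Here $\E\cP\cP^{\top}=n\Gamma$ and $\E\cP^{\top}\cP=kI$, so $v\le\lambda n$. Together with the chi-square tail bound, this shows that $A$ is good with probability $1-O(1/n)$.

Fix $\zeta>0$. Call two good matrices \emph{far} if their rows form an angle greater than $\pi/3$ for all $i$ in some set $I$ of size at least $\zeta k$. Fix a far pair, with normalized rows $a_i$ and $a'_i$. Let $\mathcal Q=\{(s,s'):ss'\ge0\}$ and
$$F(x)=\sum_{i\in I}\operatorname{dist}\big((\ip{a_i}x,\ip{a'_i}x),\mathcal Q\big).$$
For standard Gaussian $x$ we have $\E F\ge c_0|I|$. By Cauchy--Schwarz and goodness, $F$ is Lipschitz with constant $\sqrt{24|I|\lambda\log n}$. If the two matrices give $x$ the same hash, then $F(x)=0$. By Gaussian concentration this has probability at most $e^{-\kappa}$, where $\kappa=c_0\zeta k/(\lambda\log n)$.

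Now fix the queries. For fixed signs, the answers are almost surely determined by the cell containing $g$ in an arrangement of $qk$ hyperplanes in $\R^t$. So there are at most $N=4^n(qk+1)^t$ answer sequences of positive probability. Let $\varrho$ be the probability of the observed sequence. Then $\PP(\varrho<\zeta/N)\le\zeta$.

Relative to the law of two independent copies of $A$, the pair $(A,\hat A)$ has density $\mathbf 1\{\text{same answers}\}/\varrho$. Averaging over the queries gives
$$\PP(A,\hat A\text{ are far})\le\zeta+(N/\zeta)e^{-q\kappa}.$$
For the stated $q$ we have $q\kappa\ge c_0\zeta Ct\log n$ and $\log N\le C_0t\log(Cn)$. The probability is thus at most $2\zeta$ for large $C$.

If $A$ and $\hat A$ are good and not far, then $\ip{\hat A_i}{A_i}\ge n/4$ for all but $\zeta k$ rows. Moreover $\E\|\hat A\|_F^2=kn\le cn^2$ and $n\ge1/c$. For small $\zeta$ and $c$, Lemma~\ref{amplify} applies with $\tau=n/4$. \qed

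\subsection{Proof of Theorem \ref{extended}}

Fix the adversary's coins, treat $p$ and $r$ as queries, and put $d=q+2$. Choose orthonormal vectors $f_1,\dots,f_d$ successively, so that the $a$th query lies in the span of $f_1,\dots,f_a$, and reveal $Y_a=Af_a$. Then $f_a$ is a function of $Y_1,\dots,Y_{a-1}$. The adversary's success is determined by $Y=(Y_1,\dots,Y_d)$.

For an unstructured matrix, $Y\sim\cN(0,I_{kd})$. By Theorem~\ref{robust} with $t=kn$ and $\epsilon/2$, it suffices to prove the following lemma.

\begin{lemma}
In an extended $0$-regular model with hidden signs, the total variation distance between the law of $Y$ and $\cN(0,I_{kd})$ is at most $C_0dk/\sqrt n$.
\end{lemma}

\begin{proof}
As in Patarin's technique \cite{P}, we estimate the likelihood ratio under the ideal law, where the queries are independent of the signs. For $y\in\R^{kd}$ put $u_a=\mathcal H\mathcal Rf_a(y)$ and $z_a=\mathcal Du_a$. Let $\Sigma(y)$ be the matrix with blocks $V_{z_a}V_{z_b}^{\top}$.

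Put $K_{jl}=V_jV_l^{\top}$. By $0$-regularity, $K_{jj}=I$, and $K_{jl}$ has zero diagonal for $j\ne l$. For fixed $i$, the $i$th rows of $V_1,\dots,V_n$ are orthonormal, so Bessel's inequality gives $\sum_{j,l}\|K_{jl}\|_F^2\le k^2n$. Since the $z_a$ are orthonormal,
$$\Sigma=I+\Delta,\qquad\Delta_{ab}=\sum_{j\ne l}z_{aj}z_{bl}K_{jl},\qquad\tr\Delta_{aa}=0 .$$

Fix the signs. Given the answers $y_1,\dots,y_{a-1}$, the pool is a standard Gaussian vector conditioned on the equations $V_{z_b}g=y_b$ for $b<a$. The conditional law of $Y_a$ is thus the same as if $f_1(y),\dots,f_a(y)$ had been fixed in advance. Multiplying conditional densities shows that, on the set where $\Sigma(y)$ is invertible, $Y$ has density
$$L=(\det\Sigma)^{-1/2}\exp\big(\tfrac12y^{\top}(I-\Sigma^{-1})y\big)$$
with respect to $\cN(0,I_{kd})$. Put $L=0$ elsewhere.

We have $\log\det\Sigma\le\tr\Delta=0$ and $I-\Sigma^{-1}=\Delta-\Delta\Sigma^{-1}\Delta$. Hence $\|\Delta\|_F\le1/2$ implies $\log L\ge\frac12y^{\top}\Delta y-|\Delta y|^2$. The total variation distance is therefore at most
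\begin{equation}\label{tv}
\E(1-L)_+\le4\E\|\Delta\|_F^2+\E|\Delta y|^2+\tfrac12\E|y^{\top}\Delta y|,
\end{equation}
where now $y\sim\cN(0,I_{kd})$ is independent of the signs.

Fix $y$. For any fixed vectors $v_{jlb}$ in a Euclidean space,
\begin{equation}\label{chaos}
\E\Big|\sum_{j\ne l}\sum_bz_{aj}z_{bl}v_{jlb}\Big|^2\le2\sum_{j\ne l}\E\,u_{aj}^2\Big|\sum_bu_{bl}v_{jlb}\Big|^2\le\frac6{n^2}\sum_{j\ne l}\sum_b|v_{jlb}|^2 .
\end{equation}
The first step uses that products of two signs of $\mathcal D$ are orthonormal over unordered pairs. The second uses Cauchy--Schwarz, the identity $\E u_{al}u_{bl}=\delta_{ab}/n$, and the bound $\E|X|^4\le3(\E|X|^2)^2$ for a sum $X$ of vectors with independent random signs.

Apply (\ref{chaos}) first with $v_{jlb}=K_{jl}$ for a single $b$, and then with $v_{jlb}=K_{jl}y_b$ for $b$ in a fixed set $S$. Averaging over $y$ gives
$$\E\|\Delta_{ab}\|_F^2\le\frac{6k^2}n,\qquad\E\Big|\sum_{b\in S}\Delta_{ab}y_b\Big|^2\le\frac{6dk^2}n .$$
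So the first two terms of (\ref{tv}) total at most $30d^2k^2/n$.

For the last term put $m_a=\sum_{b<a}\Delta_{ab}y_b$. Then
$$y^{\top}\Delta y=\sum_a\big(y_a^{\top}\Delta_{aa}y_a+2\ip{y_a}{m_a}\big).$$
Both $\Delta_{aa}$ and $m_a$ are determined by the signs and $y_1,\dots,y_{a-1}$, and $\Delta_{aa}$ has trace zero. The summands are thus martingale differences, and
$$\E(y^{\top}\Delta y)^2=\sum_a\big(2\E\|\Delta_{aa}\|_F^2+4\E|m_a|^2\big)\le36d^2k^2/n .$$
Substituting into (\ref{tv}) proves the lemma when $dk\le\sqrt n$. Otherwise it is trivial. \qed
\end{proof}

\end{document}
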